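\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[a4paper,margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
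\newcommand{\one}{\mathbf{1}}
\newcommand{\indefI}{\bI_{p,q}}
\newcommand{\hU}{\hat{\bU}}
\newcommand{\hS}{\hat{\bS}}
\newcommand{\hP}{\hat{\bP}}
\newcommand{\hn}[1]{\|#1\|_{\mathcal H}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{Spectral embedding in every signature:\\ the statistical cost of negative eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the generalised random dot product graph, spectral embedding estimates latent positions in a space with $p$ positive and $q$ negative dimensions. The standard guarantees for individual nodes require a gap in the spectrum and, in fixed dimension, look the same for every signature $(p,q)$. This paper proves a nodewise error bound with no assumption on rank, eigengaps or eigenvectors, and uses it to determine what the signature costs. The deciding quantity is $k=\min(p,q)$. Let there be $n$ nodes, with edge probabilities at most $\rho$ and $n\rho\ge\log^2 n$. If $k=0$, spectral embedding estimates the connection probabilities of \emph{every} node at the minimax rate, in any dimension. If $k\ge1$, any method fails on of the order of $\min(n,k/\rho)$ nodes in the worst case, and spectral embedding attains this order. Among models with average edge probability comparable to $\rho$, uniform consistency is possible in exactly two geometries, Euclidean ($q=0$) and hyperbolic ($p=1$). We find the minimax rate of the $m$th largest nodewise error in every signature, up to constants in several regimes and always within a factor $\sqrt{\log n}$. A new bound on the inertia of perturbed identity matrices shows that the first $\log(n\rho)$ dimensions of the minority sign cost nothing in average error. As a byproduct, we remove an eigengap condition for infinite-rank kernels which had been conjectured to be hard to improve.
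\end{abstract}

\section{Introduction}
Spectral embedding represents each node of a graph by a vector, computed from the principal eigenvectors of the adjacency matrix. The vectors are then used to cluster nodes, predict their links, or flag them as anomalous. These are statements about individual nodes, and so the guarantee one wants is \emph{uniform} consistency: every node should be placed correctly, including the unusual ones.

Such guarantees were first obtained under the random dot product graph \citep{young2007,lyzinski2014}, in which the matrix $\bP$ of edge probabilities is non-negative-definite. \citet{rubin2022} observed that many real graphs have important negative eigenvalues. They proposed the generalised random dot product graph (GRDPG), in which $\bP_{ij}=X_i^\top\indefI X_j$ for an indefinite inner product of signature $(p,q)$, and showed that uniform consistency carries over unchanged. Their theory has the dimension fixed and every non-zero eigenvalue of $\bP$ far above the noise. In practice the spectrum often descends gradually into the noise, and is cut at a place where there is no gap. This leaves two questions. Does spectral embedding still estimate each node? And is the passage to an indefinite inner product really free?

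A simple example suggests that it is not. If $\bP$ is non-negative-definite and $\bP_i$ is a non-zero row, then $\bP\succeq\bP_i^\top\bP_i/\bP_{ii}$. Any pattern in the preferences of one node therefore leaves a trace in the edges among all the others, where it can be learnt. Now take a computer network with a few servers, which favour one half of the clients over the other, and suppose that nothing else distinguishes the two halves. This is a block model of signature $(2,1)$. If each client has a bounded expected number of edges to the servers, the halves cannot be recovered, and neither can the servers' connection probabilities, however large the servers' degrees. We will see that this example, repeated as often as the signature allows, accounts for the worst-case number of nodes on which estimation fails.

Write $\rho$ for an upper bound on the edge probabilities, $D=n\rho$ for the scale of the degrees, $d=p+q$ and $k=\min(p,q)$. The number $k$ is the \emph{Witt index}, the largest dimension of a subspace on which the inner product vanishes. Our first result (Theorem~\ref{thm:oracle}) bounds the error of spectral embedding at every node, for every matrix $\bP$, wherever the spectrum is cut above the noise level. Our second (Theorem~\ref{thm:minimax}) deduces that the $m$th largest relative squared error, among the $n$ nodes, is at most of order
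\begin{equation}\label{eq:headline}
\min\left\{1,\ \frac{d}{\rho m},\ \sqrt{\frac{1+k}{D}}+\frac{k}{\rho m}\right\}.
\end{equation}
One embedding achieves this for all $p$, $q$ and $m$. No estimator improves on it by more than a factor $\sqrt{\log n}$, nor by more than a constant if, for instance, $k$ is bounded. Whether consistent estimation is possible thus depends on $k$ alone, and not on the dimension. Theorem~\ref{thm:geometries} lists the signatures in which no node need be lost. Theorem~\ref{thm:average} shows that a logarithmic correction to \eqref{eq:headline} does occur, for a reason coming from coding theory.

Row-wise eigenvector bounds for low-rank models have a large literature \citep{eldridge2018,cape2019,abbe2020,xie2021}, from which we borrow the Neumann series and the leave-one-out device. The closest work is by \citet{tang2025}, who treat possibly indefinite kernels of infinite rank. Their theorems give finer, distributional information than ours, but assume a gap of order at least $\sqrt D$ at the cut. They conjecture that the resulting condition for uniform consistency is not easily improved; Corollary~\ref{cor:mercer} dispenses with it. \citet{lei2021} treats infinite-dimensional indefinite models in a Wasserstein distance, which averages over nodes. \citet{tang2025} point out that Lei's summability condition holds when there are finitely many eigenvalues of one sign, a qualitative precursor of our Lemma~\ref{lem:frame}. Eigenvalue thresholding needs no gap to achieve small \emph{average} error \citep{chatterjee2015,xu2018}. In particular, the average rate $D^{-1/2}$ for non-negative-definite matrices goes back to \citet{chatterjee2015}, and a trace inequality extends that argument to give $\sqrt{(1+k)/D}$. Our nodewise loss was used by \citet{zhang2017} for smooth graphons. Minimax lower bounds for latent positions, under conditions on the non-zero eigenvalues, are given by \citet{xie2020} and \citet{yan2023}. To our knowledge, the dependence of minimax risk on signature has not been identified before.

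Section~\ref{sec:model} sets out the embedding, the model and the loss. Section~\ref{sec:results} states the upper and lower bounds, and Section~\ref{sec:implications} applies them to block models and kernel models. We conclude in Section~\ref{sec:conclusion}, and give the proofs in the Appendix.

\section{The data, embedding, and model}\label{sec:model}
We observe a symmetric, hollow matrix $\bA\in\{0,1\}^{n\times n}$ whose entries $\bA_{ij}$, $i<j$, are independent $\text{Bernoulli}(\bP_{ij})$ variables. The matrix $\bP$ is symmetric, and all its entries, including the diagonal, lie in $[0,\rho]$, where $\rho\le1$. Throughout,
\[n\ge20,\qquad D=n\rho\ge\log^2n.\]
We write $\bM_i$ for the $i$th row of a matrix and $\|\cdot\|$ for the Euclidean or spectral norm. Functions of symmetric matrices are applied to the eigenvalues. The letters $c,C$ denote positive universal constants, and $\lesssim$, $\gtrsim$, $\asymp$ hide such constants.

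\begin{definition}[Adjacency spectral embedding at threshold $\theta$]\label{def:ase}
In a spectral decomposition of $\bA$, retain the eigenvalues of magnitude greater than $\theta$, together with any chosen ones of magnitude $\theta$. Let $\hS$ be the diagonal matrix of these $\hat d$ eigenvalues, $\hat p$ positive and $\hat q$ negative, in decreasing order, and let $\hU$ hold the corresponding orthonormal eigenvectors. The embedding is $\hat\bX=[\hat X_1,\dots,\hat X_n]^\top=\hU|\hS|^{1/2}$, and the estimated edge probabilities are $\hP=\hat\bX\bI_{\hat p,\hat q}\hat\bX^\top=\hU\hS\hU^\top$.
\end{definition}
The usual embedding into a given dimension is the case where $\theta$ is the magnitude of the last eigenvalue retained.

\begin{definition}[GRDPG of signature $(p,q)$]\label{def:model}
For integers $p\ge1$ and $q\ge0$ with $d=p+q\ge2$, let $\indefI$ be diagonal with $p$ ones followed by $q$ minus ones. The class $\cP(p,q)$ consists of all matrices $\bP=\bX\indefI\bX^\top$, $\bX\in\R^{n\times d}$, with entries in $[0,\rho]$.
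\end{definition}
Equivalently, $\bP$ has at most $p$ positive and at most $q$ negative eigenvalues. The latent positions are arbitrary, and random ones are handled by conditioning. Both $p$ and $q$ may depend on $n$. For example, $\cP(n,0)$ contains the random dot product graphs of all dimensions, and $\cP(n,n)$ contains every $\bP$.

\subsection{Identifiability and loss}
Latent positions are only identified up to transformations preserving the inner product. Following \citet{rubin2022}, we single out the spectral representative $\tilde\bX=[\tilde X_1,\dots,\tilde X_n]^\top$. Its columns are $|\lambda_a|^{1/2}u_a$, where $(\lambda_a,u_a)$ are the eigenpairs of $\bP$ with $\lambda_a\neq0$, in decreasing order, with zero columns inserted so that $\bP=\tilde\bX\indefI\tilde\bX^\top$.

To compare signatures we need a loss which involves no such choice. For any estimate $\bP'$ of $\bP$, the error at node $i$ is
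\[\ell_i(\bP')=\frac1{n\rho^2}\sum_{j=1}^n(\bP'_{ij}-\bP_{ij})^2 .\]
This is the relative mean squared error in predicting that node's links. The estimate $\bP'=0$ has $\ell_i\le1$, so an error of constant order means that the node is lost. We order the errors as $\ell_{(1)}\ge\dots\ge\ell_{(n)}$, and write $\bar\ell$ for their average.

\section{Error bounds}\label{sec:results}
\subsection{Results for an arbitrary edge probability matrix}
Given a threshold $\theta$, define
\[\beta_i^2=\sum_{|\lambda_a|\le2\theta}\lambda_a^2u_a(i)^2,\qquad
\tau_i^2=\sum_{|\lambda_a|\le2\theta}|\lambda_a|u_a(i)^2,\qquad
\psi_i^2=\sum_a\min\Bigl(\frac{\lambda_a^2}{\theta^2},1\Bigr)u_a(i)^2 .\]
An oracle which knew $\bP$ and cut its spectrum at $2\theta$ would make errors $\beta_i$ and $\tau_i$ in $\bP_i$ and $\tilde X_i$, respectively. We call $\psi_i^2$ the leverage of node $i$ and $r=\sum_i\psi_i^2$ the effective rank, and put $\psi_*=\max_i\psi_i$.

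\begin{theorem}[Nodewise oracle inequality]\label{thm:oracle}
Let $\theta_0=C_0\sqrt D$, where $C_0$ is a sufficiently large universal constant. For any $p,q$ and $\bP\in\cP(p,q)$ there are random variables $t_i=t_i(\theta)\ge1$, with $\Prob(t_i>t)\le e^{-t}$ for $t\ge1$, such that the following holds with probability at least $1-n^{-2}$. For every $\theta\ge\theta_0$ and every embedding at threshold $\theta$, there is a matrix $\bQ\in\R^{d\times\hat d}$ with $\bQ^\top\indefI\bQ=\bI_{\hat p,\hat q}$ such that, for all $i$,
\begin{equation}\label{eq:oracle}
\|\hP_i-\bP_i\|\le\beta_i+C\eta_i,\qquad
\|\bQ\hat X_i-\tilde X_i\|\le C\bigl(\tau_i+\theta^{-1/2}\eta_i\bigr),
\end{equation}
where
\[\eta_i=\sqrt D\,\psi_i+\sqrt{\rho(r+t_i)}+t_i\psi_*\qquad\text{and}\qquad t_i\le5\log n.\]
\end{theorem}

The bounds hold for all thresholds at once, so the dimension may be chosen from the data. In the setting of \citet{rubin2022}, $d$ is fixed and the non-zero eigenvalues have order $D$. Taking $\theta$ to be a third of their smallest magnitude gives $\hat d=r=d$, $\tau_i=0$ and $\psi_*=O(n^{-1/2})$. Then $\bQ$ is indefinite orthogonal and $\max_i\|\bQ\hat X_i-\tilde X_i\|=O(\sqrt{\log n/n})$. This recovers their uniform consistency up to indefinite orthogonal transformation, with a smaller logarithmic factor and a weaker sparsity condition.

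\begin{remark}[Proof overview]
Without a gap, $\hU$ can change abruptly when one node is deleted, which defeats the usual leave-one-out argument. We instead write
\[\hU=\sum_{s\ge0}(\bA-\bP)^s\,\bPsi\,\bB\,\hS^{-s},\qquad\bPsi=\min(|\bP|/\theta,1),\qquad\|\bB\|\le2 .\]
All the instability lies in $\bB$ and $\hS$, which act on the right and so cannot move error from one node to another. Leave-one-out is applied to the resolvent of the noise $\bA-\bP$, which is stable, acting on the deterministic matrix $\bPsi$.
\end{remark}

\subsection{Results for a given signature}
Let $\check\bP$ be the matrix $\hP$ obtained at threshold $\theta_0$, with its entries truncated to $[0,\rho]$. This estimate does not use $p$ or $q$. Recall that $k=\min(p,q)$, and define
\[R_m(x)=\min\left\{1,\ \frac d{\rho m},\ \sqrt{\frac xD}+\frac k{\rho m}\right\}.\]

\begin{theorem}[Minimax rate of the $m$th largest error]\label{thm:minimax}
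For every signature and every $1\le m\le n/20$,
\[c\,R_m\Bigl(1+\frac k{\log n}\Bigr)\ \le\ \inf_{\bP'}\sup_{\bP\in\cP(p,q)}\Ex\,\ell_{(m)}(\bP')\ \le\ \sup_{\bP\in\cP(p,q)}\Ex\,\ell_{(m)}(\check\bP)\ \le\ C\,R_m(1+k),\]
where the infimum is over all estimators. If $n^\gamma\le k\le D/\log^2n$ for some $\gamma>0$, the left side can be replaced by $c_\gamma R_m(1+k)$, where $c_\gamma>0$ depends only on $\gamma$.
\end{theorem}

The two sides agree up to constants when $k$ is bounded, when $k$ is in the polynomial range just stated, and when $\rho m\le\sqrt{kD}$. They always agree on whether the risk tends to zero:
\begin{enumerate}
\item If $q=0$, the minimax rate of the \emph{largest} error is $D^{-1/2}$. It is the same in two dimensions as in $n$.
\item If $k\ge1$, the $m$th largest error can be made to vanish if and only if $\rho m/k\to\infty$. In the worst case, each unit of Witt index costs of the order of $1/\rho$ nodes.
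\end{enumerate}

When $p=1$, our examples for the second statement have most of their edge probabilities equal to zero. To exclude such examples, let $\cP^\circ(p,q)$ consist of the matrices in $\cP(p,q)$ with average entry at least $\rho/4$.

\begin{theorem}[The two geometries allowing uniform consistency]\label{thm:geometries}
For every signature,
\[\inf_{\bP'}\sup_{\bP\in\cP^\circ(p,q)}\Ex\max_i\ell_i(\bP')\ \asymp\
\begin{cases}D^{-1/2}&\text{if $q=0$ or $p=1$},\\ 1&\text{otherwise},\end{cases}\]
and $\check\bP$ attains the rate.
\end{theorem}
The case $p=1$ is the one in which, as \citet{rubin2022} remark, the latent positions can be normalised to lie in hyperbolic space. Loosely speaking, pure homophily and pure heterophily are equally benign, in any dimension. Nodes are lost when the two are mixed.

\subsection{Results for the average error}
The logarithm in Theorem~\ref{thm:minimax} cannot simply be deleted.

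\begin{theorem}[Average error]\label{thm:average}
Let $k_*=1+k/\log n$ and $k^*=1+(k/\log D)\log(2+k/\log D)$. Then
\[c\min\Bigl\{1,\frac dD,\sqrt{\frac{k_*}D}+\frac kD\Bigr\}\le\inf_{\bP'}\sup_{\cP(p,q)}\Ex\,\bar\ell(\bP')\le\sup_{\cP(p,q)}\Ex\,\bar\ell(\check\bP)\le C\min\Bigl\{1,\frac dD,\sqrt{\frac{k^*}D}\Bigr\}.\]
\end{theorem}
Thus the average error can be made to vanish if and only if $k=o(D)$. Suppose further that $D$ is at least a fixed power of $n$ and that $\max(p,q)$ is unrestricted. The average risk then has the same order as under the random dot product graph if and only if $k=O(\log n)$.

The explanation is as follows. A latent position can have a long positive part only if an almost equally long negative part cancels it, because $X_i^\top\indefI X_i\le\rho$. If the positive parts of many nodes are nearly orthogonal, their negative parts must be too, and there is limited room for such vectors in $\R^k$. The precise statement we need may be of independent interest.

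\begin{theorem}[Inertia of perturbed identity matrices]\label{thm:inertia}
Let $0<\varepsilon\le1/6$. Let $\bM\in\R^{b\times b}$ be symmetric, with $\bM_{ii}\ge1$ and $|\bM_{ij}|\le\varepsilon$ for $i\ne j$. If $\bM$ has at most $k$ positive eigenvalues, then
\[\log b\le(2+64\varepsilon^2k)\log(1/\varepsilon).\]
\end{theorem}
For $\varepsilon\ge b^{-1/4}$ this gives $k\gtrsim\log b/\{\varepsilon^2\log(1/\varepsilon)\}$. \citet{alon2009} proved the same lower bound for the \emph{rank}, without assuming symmetry, by taking entrywise powers. That argument does not apply here, because entrywise products of negative components create new positive ones.

\subsection{Discussion}
Our lower bounds do not contradict the uniform consistency theorem of \citet{rubin2022}, in which the latent distribution is fixed as $n$ grows. They show what that assumption is needed for. For connection probabilities under the random dot product graph, it can be dropped altogether. With two positive dimensions and one negative dimension, some assumption of this kind is indispensable, whatever method is used.

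A gap of at most $\sqrt{\log n}$ remains for intermediate $k$. At polynomial degree, the gap in Theorem~\ref{thm:average} is the square root of $\log(2+k/\log n)$. It is inherited from the familiar gap between random families of nearly orthogonal vectors and the bound of \citet{alon2009}, and we do not close it.

\section{Implications for block models and kernel models}\label{sec:implications}
\subsection{Stochastic block models}
Under a standard, degree-corrected or mixed membership stochastic block model, $\bP$ has no more eigenvalues of either sign than the block matrix. If the block matrix is non-negative-definite, the proof of Theorem~\ref{thm:minimax} gives $\max_i\ell_i(\hP)\lesssim D^{-1/2}$ at threshold $\theta_0$, with probability at least $1-n^{-2}$. This needs no condition on the number of communities, their sizes, or the smallest eigenvalue of the block matrix. The same holds if the block matrix has one positive eigenvalue and the average edge probability is at least $\rho/4$.

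The rows of $\hU\hS$ have the same mutual distances as the rows of $\hP$. In these two cases, therefore, joining nearby rows of $\hU\hS$ recovers the communities of a standard block model exactly, provided $\|\bP_i-\bP_j\|^2\ge Cn\rho^2D^{-1/2}$ for nodes in different communities.

\subsection{Kernels of infinite rank}
Let $\kappa$ be a fixed, continuous, non-negative-definite kernel on a compact metric space, with values in $[0,1]$. Let $\bP_{ij}=\rho\kappa(Z_i,Z_j)$, where $Z_1,\dots,Z_n$ are independent draws from a fixed distribution.

\begin{corollary}[Uniform consistency down to the noise level]\label{cor:mercer}
Suppose $D/\log^2n\to\infty$. Embed the graph into any dimension $\hat d\to\infty$ for which $\lambda_{\hat d}\ge2\theta_0$ with probability tending to one. Then there are a linear isometry $\bQ$ and an orthogonal matrix $\bW\in\R^{\hat d\times\hat d}$ such that
\[\rho^{-1/2}\max_i\|\bQ\hat X_i-\tilde X_i\|\to0,\qquad\rho^{-1/2}\max_i\|\bW\hat X_i-\tilde X_i^{(\hat d)}\|\to0\]
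in probability, where $\tilde X_i^{(\hat d)}$ consists of the first $\hat d$ coordinates of $\tilde X_i$.
\end{corollary}

Suppose that $\lambda_a$ has order $Da^{-\alpha}$ and that the gaps have order $Da^{-\beta}$, where $\beta>\alpha>1$. \citet[Remark~5]{tang2025} obtain the second conclusion when $\hat d^{\,2\beta}=o(D)$, up to logarithms, and conjecture that this condition is not easily improvable. By Corollary~\ref{cor:mercer}, it suffices that $\hat d^{\,2\alpha}$ be at most a small multiple of $D$. Their model has self-loops, which our proof also permits.

\section{Conclusion}\label{sec:conclusion}
Spectral embedding has a nodewise error guarantee for every graph with independent edges, wherever the spectrum is cut above the noise. Over the GRDPG this guarantee is minimax optimal, exactly or up to a root-logarithm, simultaneously in all signatures. The comparison between signatures shows a cost of indefiniteness which fixed-dimensional asymptotics conceal. It is governed by $\min(p,q)$, and it falls first on a small set of atypical nodes, such as one might be looking for in anomaly detection. We have not treated the normalised Laplacian, or distributional limits in the absence of a gap.

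\appendix
\section{Proof of Theorem~\ref{thm:oracle}}
\subsection{Preliminaries}
We use two published results. Put $\bE=\bA-\bP$. Theorem~5.2 of \citet{lei2015} states that, if $n\max_{ij}\bP_{ij}\le D$ and $D\ge\log n$, then $\|\bA-\Ex\bA\|\le C\sqrt D$ with probability at least $1-n^{-5}$. The diagonal of $\bP$ has norm at most one. Hence, for $C_0\ge640$ large enough,
\begin{equation}\label{eq:norm}
\|\bE\|\le\sigma:=\theta_0/4
\end{equation}
with the same probability. Note that $\sigma\ge160\log n$.

The second is Talagrand's inequality, in a form which follows from Theorem~1.1 of \citet{klein2005}. Let $\xi$ be a sum of independent, centred random vectors in a separable real Hilbert space, each of norm at most $\mu$. If $\Ex\langle\xi,f\rangle^2\le v$ for all unit vectors $f$, then
\begin{equation}\label{eq:talagrand}
\Prob\bigl(\|\xi\|>2\Ex\|\xi\|+\sqrt{2vt}+4\mu t\bigr)\le e^{-t}\qquad(t>0).
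\end{equation}

\subsection{Powers of the noise}
Fix $\theta\ge\theta_0$ and let $\bPsi=\min(|\bP|/\theta,1)$. Then $\|\bPsi\|\le1$, $\|\bPsi_i\|=\psi_i$ and $\|\bPsi\|_F^2=r$.

\begin{lemma}\label{lem:powers}
There are random variables $t_i\ge1$, with $\Prob(t_i>t)\le e^{-t}$ for $t\ge1$, with the following property. If \eqref{eq:norm} holds and $\max_it_i\le5\log n$, then
\[\|(\bE^s\bPsi)_i\|\lesssim(2\sigma)^s\eta_i/\sigma\qquad\text{for all $i$ and all $s\ge0$}.\]
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the space of square-integrable $\mathbb C^n$-valued functions on the circle $|z|=1/(2\sigma)$, under the uniform probability measure, viewed as a real Hilbert space. When \eqref{eq:norm} holds, put $\bY(z)=(\bI-z\bE)^{-1}\bPsi$. Each row $\bY_i$ lies in $\mathcal H$ and, by Parseval's identity,
\[\hn{\bY_i}^2=\sum_{s\ge0}(2\sigma)^{-2s}\|(\bE^s\bPsi)_i\|^2 .\]
It therefore suffices to show that $\sigma\hn{\bY_i}\lesssim\eta_i$.

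Let $\bE^{(i)}$ be $\bE$ with its $i$th row and column set to zero, and let $\bPsi^{(i)}$ be $\bPsi$ with its $i$th row set to zero. Let $\epsilon$ be the $i$th column of $\bE$ with its $i$th entry set to zero. When $\|\bE^{(i)}\|\le\sigma$, which is implied by \eqref{eq:norm}, define
\[\bY^{(i)}(z)=(\bI-z\bE^{(i)})^{-1}\bPsi^{(i)},\qquad\xi_i=\sum_j\epsilon_j\bY^{(i)}_j\in\mathcal H,\qquad\mu_i=\max_j\hn{\bY_j^{(i)}}.\]
Given $\bE^{(i)}$, the $\epsilon_j$ are independent and centred, with magnitude at most one and variance at most $\rho$. For every $z$ on the circle, $\|\bY^{(i)}(z)\|\le2$ and $\|\bY^{(i)}(z)\|_F^2\le4r$. The second bound shows that the conditional mean of $\hn{\xi_i}^2$ is at most $4\rho r$. The first shows that the map $x\mapsto\sum_jx_j\bY_j^{(i)}$ from $\R^n$ to $\mathcal H$ has norm at most $2$. So does its adjoint, and we may take $v=4\rho$ in \eqref{eq:talagrand}. Thus the inequality
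\begin{equation}\label{eq:xi}
\hn{\xi_i}\le5\sqrt{\rho(r+t)}+4\mu_it
\end{equation}
fails with conditional probability at most $e^{-t}$. Let $t_i$ be the least $t\ge1$ for which it holds, and put $t_i=1$ if $\|\bE^{(i)}\|>\sigma$. These variables have the required tails.

Now assume \eqref{eq:norm} and $\max_it_i\le5\log n$. Solving the rows other than $i$ of the equation $\bY=\bPsi+z\bE\bY$ gives
\begin{equation}\label{eq:schur}
\bY_j=\bY^{(i)}_j+w_j\bY_i\quad(j\ne i),\qquad w=z(\bI-z\bE^{(i)})^{-1}\epsilon,\qquad\|w\|\le1 .
\end{equation}
The $i$th row then reads
\[(1-z\bE_{ii}-z\epsilon^\top w)\bY_i=\bPsi_i+z\xi_i .\]
Since $|z\bE_{ii}|\le1/4$ and $|z\epsilon^\top w|\le1/2$, we obtain
\begin{equation}\label{eq:row}
\hn{\bY_i}\le4\psi_i+2\hn{\xi_i}/\sigma .
\end{equation}
Let $y=\max_j\hn{\bY_j}$. By \eqref{eq:schur}, $\mu_i\le2y$. So \eqref{eq:xi} and \eqref{eq:row} give
\[y\le4\psi_*+10\sigma^{-1}\sqrt{\rho(r+5\log n)}+80\sigma^{-1}y\log n .\]
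The last term is at most $y/2$, whence $y\lesssim\psi_*+\sigma^{-1}\sqrt{\rho(r+\log n)}$. Since $t_i\lesssim\log n\lesssim\sigma$, it follows that
\[\mu_it_i\lesssim t_i\psi_*+\sqrt{\rho r}+\sqrt{\rho t_i}.\]
Substituting this in \eqref{eq:xi} with $t=t_i$, and then in \eqref{eq:row}, completes the proof.
\end{proof}

\subsection{Rows of the eigenvectors}
Continue under the hypotheses of Lemma~\ref{lem:powers}, and suppose that all retained eigenvalues have magnitude at least $\theta$. Since $\bP\hU\hS^{-1}=\hU-\bE\hU\hS^{-1}$ has norm at most $5/4$, and $\max(|\lambda|,\theta)^2\le\lambda^2+\theta^2$,
\begin{equation}\label{eq:B}
\|\max(|\bP|,\theta)\hU\hS^{-1}\|\le2 .
\end{equation}
Hence $\bP\hU\hS^{-1}=\bPsi\bB$, where $\bB=\sign(\bP)\max(|\bP|,\theta)\hU\hS^{-1}$ has norm at most $2$. Iterating $\hU=\bPsi\bB+\bE\hU\hS^{-1}$ gives
\[\hU=\sum_{s\ge0}\bE^s\bPsi\bB\hS^{-s},\qquad\bE\hU=\sum_{s\ge0}\bE^{s+1}\bPsi\bB\hS^{-s}.\]
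As $2\sigma/\theta\le1/2$, Lemma~\ref{lem:powers} yields
\begin{equation}\label{eq:key}
\sigma\|\hU_i\|+\|(\bE\hU)_i\|\lesssim\eta_i\qquad\text{for all }i .
\end{equation}

To obtain \eqref{eq:key} for all thresholds, apply the lemma at each point $2^j\theta_0\le n$, $j=0,1,\dots$. There are at most $n$ such points, so its hypotheses hold at all of them, together with \eqref{eq:norm}, outside an event of probability $n^{-5}+n^{-3}\le n^{-2}$. For $\theta\in[\theta_0,n]$, use the grid point $\theta'\in(\theta/2,\theta]$ and set $t_i(\theta)=t_i(\theta')$. Then $\eta_i(\theta')\le2\eta_i(\theta)$. For $\theta>n$ nothing is retained, so \eqref{eq:key} is trivial with $t_i=1$. The rest of the proof is deterministic.

\subsection{Edge probabilities}
Let $\bPi=\hU\hU^\top$ and $\bPi_\perp=\bI-\bPi$. Then $\hP=\bA\bPi$ and $\|\bA\bPi_\perp\|\le\theta$. Write $\bP=\bU\bS\bU^\top+\bP_\le$, where $\bS$ contains the eigenvalues of magnitude greater than $2\theta$. Then $\|\bU_i\|\le\psi_i$ and $\|(\bP_\le)_i\|=\beta_i$. In the identity
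\[\bS\bU^\top\bPi_\perp=(\bU^\top\bPi_\perp)(\bA\bPi_\perp)-\bU^\top\bE\bPi_\perp,\]
the first term on the right has at most half the norm of the left side. Therefore
\begin{equation}\label{eq:sylvester}
\|\bS\bU^\top\bPi_\perp\|\le2\sigma,\qquad\|\bU^\top\bPi_\perp\|\le\sigma/\theta .
\end{equation}
Since $\hP-\bP=\bE\bPi-\bP\bPi_\perp$,
\[\|\hP_i-\bP_i\|\le\|(\bE\hU)_i\|+2\sigma\psi_i+\beta_i\le\beta_i+C\eta_i ,\]
which is the first bound in \eqref{eq:oracle}.

\subsection{Latent positions}
Put $\bQ_0=\tilde\bX^\top\hU|\hS|^{-1/2}$, and let $e_i$ be the $i$th coordinate vector. Then $\tilde X_i-\bQ_0\hat X_i=\tilde\bX^\top\bPi_\perp e_i$, whose norm is $\||\bP|^{1/2}\bPi_\perp e_i\|$. Separating the eigenvalues above and below $2\theta$ in magnitude,
\begin{equation}\label{eq:split}
\|\tilde X_i-\bQ_0\hat X_i\|\le(2\theta)^{-1/2}\|\bP\bPi_\perp e_i\|+\tau_i+(2\theta)^{1/2}\|(\bI-\bU\bU^\top)\bPi e_i\| .
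\end{equation}
For the first term, $\bP\bPi_\perp e_i=(\bP-\hP)e_i+\bE\bPi e_i$ has norm at most $\beta_i+C\eta_i$, by \eqref{eq:key} and the bound just proved. For the last, let $\hP^+=\hU\hS^{-1}\hU^\top$. Then
\[\bPi e_i=\hP^+\bA e_i=\hP^+(\bE+\bP_\le)e_i+\hP^+\bP\bU\bU^\top e_i,\qquad\hP^+\bP\bU=\bU-\bPi_\perp\bU-\hP^+\bE\bU .\]
By \eqref{eq:key} and \eqref{eq:sylvester}, $\|(\bI-\bU\bU^\top)\bPi e_i\|\lesssim(\beta_i+\eta_i)/\theta$. As $\beta_i\le(2\theta)^{1/2}\tau_i$, the right side of \eqref{eq:split} is at most $C(\tau_i+\theta^{-1/2}\eta_i)$.

It remains to correct $\bQ_0$ so that it preserves the inner product. Put $\bJ=\bI_{\hat p,\hat q}$ and $\bF=|\hS|^{-1/2}\hU^\top\bE\hU|\hS|^{-1/2}$. Then $\bQ_0^\top\indefI\bQ_0=\bJ-\bF$ and $\|\bF\|\le1/4$. Define
\[\bN=(\bI-\bJ\bF)^{-1/2}=\sum_{s\ge0}c_s(\bJ\bF)^s\]
by the binomial series, in which $c_0=1$ and $0<c_s\le1$. Since $\bN^\top=\bJ\bN\bJ$, the matrix $\bQ=\bQ_0\bN$ satisfies $\bQ^\top\indefI\bQ=\bJ\bN(\bI-\bJ\bF)\bN=\bJ$. Moreover,
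\[(\bQ-\bQ_0)\hat X_i=\sum_{s\ge1}c_s\,\tilde\bX^\top\hU(\hS^{-1}\hU^\top\bE\hU)^s\,\hU^\top e_i .\]
By \eqref{eq:B} and $\sqrt{|\lambda|\theta}\le\max(|\lambda|,\theta)$, we have $\|\tilde\bX^\top\hU\hS^{-1}\|\le2\theta^{-1/2}$. The sum therefore has norm at most $C\theta^{-1/2}\sigma\|\hU_i\|\lesssim\theta^{-1/2}\eta_i$. This proves Theorem~\ref{thm:oracle}.\qed

\section{Upper bounds in Theorems~\ref{thm:minimax} and~\ref{thm:geometries}}
\subsection{Leverage and the Witt index}
The first lemma provides latent positions with $\|X_i\|^2\le\rho(1+2\sqrt k)$ at every node. The analogous factorisation bound in terms of rank is a known consequence of John's theorem \citep{linial2007}.

\begin{lemma}\label{lem:frame}
Let $\bP$ be symmetric, with entries in $[-\rho,\rho]$ and at most $k$ negative eigenvalues. Then $\bP=\bG-\bH$, where $\bG,\bH\succeq0$, $\rank(\bH)\le k$, and $\bH_{ii}\le\rho\sqrt k$ for all $i$.
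\end{lemma}
\begin{proof}
Call $\bH$ feasible if $\bH\succeq0$ and $\bH+\bP\succeq0$. Let $w$ be a probability vector with positive entries, and put $\bW=\diag(w)$. The matrix $\bW^{1/2}\bP\bW^{1/2}$ has Frobenius norm at most $\rho$ and at most $k$ negative eigenvalues. Its negative part $\bN\succeq0$ thus has trace at most $\rho\sqrt k$. Hence $\bH=\bW^{-1/2}\bN\bW^{-1/2}$ is feasible, with $\sum_iw_i\bH_{ii}\le\rho\sqrt k$. Applying this to $(w+\varepsilon\one)/(1+n\varepsilon)$ and letting $\varepsilon\to0$, we get $\inf_{\bH}\sum_iw_i\bH_{ii}\le\rho\sqrt k$ for every probability vector $w$.

Consider the set of vectors which dominate, coordinatewise, the diagonal of some feasible matrix. It is convex. It is also closed, because non-negative-definite matrices with bounded diagonal form a compact set. If it did not contain $\rho\sqrt k\,\one$, a strictly separating hyperplane would give a probability vector contradicting the previous paragraph. So some feasible $\bH$ has all $\bH_{ii}\le\rho\sqrt k$. Put $\bG=\bH+\bP$.

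If the ranges of $\bG$ and $\bH$ share a vector $v\ne0$, subtract from both the largest multiple of $vv^\top$ which keeps both non-negative-definite. This lowers the sum of the ranks and increases no diagonal entry. After finitely many steps the ranges intersect trivially. Sylvester's law of inertia then shows that $\rank(\bH)$ is the number of negative eigenvalues of $\bP$.
\end{proof}

\begin{lemma}\label{lem:leverage}
Let $\theta=\theta_0$.
\begin{enumerate}
\item[(a)] If $\bP\in\cP(p,q)$, then $\psi_i^2\le\rho(1+\sqrt k)/\theta+\gamma_i$, where $\gamma_i\ge0$ and $\sum_i\gamma_i\le2k$.
\item[(b)] If $\bP\in\cP^\circ(1,q)$, then $\psi_*^2\lesssim\rho/\sqrt D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bT=(\bP^2+\theta^2\bI)^{-1/2}$. Then
\[\psi_i^2\le2\|\bT\bP e_i\|^2,\qquad\|\bT\bP\|\le1,\qquad\|\bT\bP\bT\|\le1/(2\theta).\]

(a) Leverages are unchanged when $\bP$ is replaced by $-\bP$. We may therefore assume that $\bP=\bG-\bH$ as in Lemma~\ref{lem:frame}, so that $\bG_{ii}\le\rho(1+\sqrt k)$. Let $\bGamma$ project orthogonally onto the range of $\bT\bH$, and put $\bGamma_\perp=\bI-\bGamma$. Then $\bGamma_\perp\bT\bP=\bGamma_\perp\bT\bG$, and so
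\[\|\bGamma_\perp\bT\bP e_i\|^2\le\|\bGamma_\perp\bT\bG^{1/2}\|^2\,\bG_{ii}=\|\bGamma_\perp\bT\bP\bT\bGamma_\perp\|\,\bG_{ii}\le\frac{\bG_{ii}}{2\theta}.\]
Take $\gamma_i=2\|\bGamma\bT\bP e_i\|^2$. These sum to $2\|\bGamma\bT\bP\|_F^2\le2k$.

(b) Here $\one^\top\bP\one\ge nD/4$. Put $\bH=\bP\one\one^\top\bP/(\one^\top\bP\one)$. Since $\bP$ is positive-definite on no plane, $(\one^\top\bP\one)(v^\top\bP v)\le(\one^\top\bP v)^2$ for every $v$. That is, $\bG=\bH-\bP\succeq0$. From $0\le(\bP\one)_i\le D$ and $\|\bT\bP\one\|\le\sqrt n$, we get
\[\bG_{ii}\le\bH_{ii}\le4\rho,\qquad\|\bT\bH e_i\|^2\le16/n,\qquad\|\bT\bH\bT\|\le4/D .\]
Hence $\|\bT\bG e_i\|^2\le\|\bT\bG\bT\|\bG_{ii}\le4\rho\{1/(2\theta)+4/D\}$. The claim follows because $\bP=\bH-\bG$ and $1/n=\rho/D$.
\end{proof}

\subsection{Proof details}
Truncation to $[0,\rho]$ increases no error and ensures that $\ell_i\le1$. The exceptional event in Theorem~\ref{thm:oracle} thus contributes at most $n^{-2}$ to each risk, which is smaller than all the rates claimed. Outside that event, at $\theta=\theta_0$, the inequality $\beta_i\le2\theta\psi_i$ gives
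\begin{equation}\label{eq:lossA}
\ell_i(\hP)\lesssim\frac{\psi_i^2}\rho+\frac{r+t_i}D+\frac{t_i^2\psi_*^2}{\rho D}.
\end{equation}
Suppose that $q=0$, or that $\bP\in\cP^\circ(1,q)$. Lemma~\ref{lem:leverage} gives $\psi_*^2\lesssim\rho/\sqrt D$, and hence $r\lesssim\sqrt D$. Since $t_i\le5\sqrt D$, we obtain $\max_i\ell_i(\hP)\lesssim D^{-1/2}$. This proves the upper bound in Theorem~\ref{thm:geometries}.

In general, $\psi_i^2\le\|\bP_i\|^2/\theta^2\le\rho$, so that \eqref{eq:lossA} implies
\begin{equation}\label{eq:lossB}
\ell_i(\hP)\lesssim\frac{\psi_i^2}\rho+\frac{r+t_i^2}D,\qquad\text{where}\quad\Ex\sum_i\frac{t_i^2}D\lesssim\frac1\rho .
\end{equation}
The $m$th largest of a set of non-negative numbers is at most their sum divided by $m$. As $\sum_i\psi_i^2=r\le d$ and $\rho m\le D$, this gives $\Ex\ell_{(m)}(\check\bP)\lesssim d/(\rho m)$. If $k\ge1$, we use Lemma~\ref{lem:leverage}(a), together with its consequence
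\begin{equation}\label{eq:effrank}
r\lesssim\sqrt{(1+k)D}+k ,
\end{equation}
and apply the same observation to the numbers $\gamma_i/\rho+t_i^2/D$. This gives
\[\Ex\ell_{(m)}(\check\bP)\lesssim\sqrt{(1+k)/D}+k/(\rho m).\]
For $k=0$ this bound was proved above. The upper bound in Theorem~\ref{thm:minimax} follows.\qed

\section{Lower bounds in Theorems~\ref{thm:minimax} and~\ref{thm:geometries}}
\subsection{A testing argument}
Fix an integer $1\le g\le m$ and a number $0<\delta\le1/8$. Take disjoint sets $I_1,\dots,I_g$, each containing $\lceil8m/g\rceil\le9m/g$ nodes. Their union $I$ has between $8m$ and $9m$ nodes, and its complement $J$ has at least $n/2$. Let $S=(S_{ja})_{j\in J,\,a\le g}$ consist of independent uniform signs. We use a version of Assouad's lemma \citep[Chapter~2]{tsybakov2009}.

\begin{lemma}\label{lem:assouad}
Let $\bP^S$ be edge probability matrices, indexed by $S$, with the following properties.
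\begin{enumerate}
\item[(i)] Reversing $S_{ja}$ changes $\bP^S_{ij}$ by $2\rho\delta$ in magnitude, for each $i\in I_a$.
\item[(ii)] Any entry changed by one reversal lies in $[\rho/4,3\rho/4]$ both before and after, and the squared changes above the diagonal sum to at most $\rho/800$.
\item[(iii)] $\bP^S$ belongs to a class $\mathcal C$ with probability at least $0.95$.
\end{enumerate}
Then every estimator satisfies $\sup_{\bP\in\mathcal C}\Ex\ell_{(m)}(\bP')\ge\delta^2/100$.
\end{lemma}
\begin{proof}
The Kullback--Leibler divergence between Bernoulli laws with means $x,y\in[\rho/4,3\rho/4]$ is at most $16(x-y)^2/\rho$. By (ii) and Pinsker's inequality, one reversal changes the law of $\bA$ by at most $0.1$ in total variation. Call $(i,j)\in I\times J$ bad if $|\bP'_{ij}-\bP^S_{ij}|\ge\rho\delta$. By (i), each pair is bad with probability at least $0.45$, under the joint law of $S$ and $\bA$.

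The proportion of bad pairs is therefore at least $0.3$ with probability at least $0.15/0.7>0.2$. In that case, at least an eighth of the nodes in $I$ form bad pairs with at least a fifth of $J$, so that $\ell_{(m)}\ge\delta^2/10$. By (iii), this occurs together with $\bP^S\in\mathcal C$ with probability at least $0.15$.
\end{proof}

In what follows, $c_1$ is a sufficiently small universal constant.

\subsection{Servers and clients}
Put $\bP^S_{ij}=\bP^S_{ji}=\rho(1/2+\delta S_{ja})$ for $i\in I_a$ and $j\in J$, and set all other entries to zero. The block $I\times J$ has rank at most $g$, so $\bP^S$ has at most $g$ eigenvalues of each sign. Take
\[g=\min(k,m),\qquad\delta^2=c_1\min\{1,k/(\rho m)\}\le c_1g/(\rho m),\]
assuming $k\ge1$. The sum in (ii) is at most $36\rho^2\delta^2m/g\le36c_1\rho$. Lemma~\ref{lem:assouad} gives
\begin{equation}\label{eq:lowerI}
\inf_{\bP'}\sup_{\cP(p,q)}\Ex\ell_{(m)}(\bP')\gtrsim\min\{1,k/(\rho m)\}.
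\end{equation}
Next take $g=m=1$ and $\delta^2=c_1$, and set the other entries to $\rho/2$ instead of zero. Then $\bP^S\in\cP^\circ(2,1)$. This proves the lower bound in Theorem~\ref{thm:geometries} for $p\ge2$ and $q\ge1$.

\subsection{Long positions which cancel}
Let $1\le T\le\sqrt D/\log n$. Suppose that we have $n$ unit vectors in $\R^{k-1}$ whose pairwise inner products are at most $1/T$ in magnitude. If $T=1$ we use zero vectors instead, and need no condition on $k$. Assign one vector to each group $I_a$ and one to each node of $J$, without repetition, and let $h_i$ be the vector so attached to node $i$. Put
\[\alpha=\min\Bigl\{1,\frac d{\rho m},\frac T{\sqrt D}\Bigr\},\qquad\delta^2=c_1\alpha,\qquad g=\lceil\alpha\rho m/4\rceil\le\min(m,\lceil d/4\rceil).\]
Note that $\delta^2g\le c_1(\alpha+\alpha^2D)\le2c_1T^2$ and $\delta^2\log n\le c_1$. Define vectors in $\R^g$ by
\[x_i=\tfrac14T^{1/2}e_a\quad(i\in I_a),\qquad x_j=4\delta T^{-1/2}(S_{j1},\dots,S_{jg})^\top\quad(j\in J),\]
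and let
\[y_i=\|x_i\|h_i,\qquad W_{ij}=x_i^\top x_j-y_i^\top y_j .\]
The $y_i$ do not depend on $S$, and $\|x_i\|^2\le T/16$ for every node.

On the diagonal, and within a group $I_a$, the entry $W_{ij}$ is zero, or at most $1/16$ when $T=1$. For every other pair, $|y_i^\top y_j|\le1/16$. The product $x_i^\top x_j$ is zero between different groups, and equals $\delta S_{ja}$ for $i\in I_a$, $j\in J$. By Hoeffding's inequality, with probability at least $1-n^{-2}$, all distinct $j,l\in J$ satisfy
\[|x_j^\top x_l|\le16\delta^2T^{-1}\sqrt{8g\log n}\le64c_1 .\]
On this event, every $|W_{ij}|\le1/4$.

Let $\bar W_{ij}$ be $W_{ij}$ truncated to $[-1/4,1/4]$, and put $\bP^S_{ij}=\rho(1/2\pm\bar W_{ij})$, with the plus sign if $p>q$ and the minus sign otherwise. On the event above, no truncation occurs. In the first case $\bP^S$ then has at most $g+1\le p$ positive and $k=q$ negative eigenvalues. In the second it has at most $1+(k-1)=p$ positive and $g\le q$ negative eigenvalues. This verifies (iii). Property (i) holds because entries in $I\times J$ are never truncated. Truncation does not enlarge changes, so the sum in (ii) is at most
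\[36\rho^2\delta^2m/g+n\rho^2(32\delta^2/T)^2\le\rho(144c_1+1024c_1^2).\]
Lemma~\ref{lem:assouad} now gives
\begin{equation}\label{eq:lowerII}
\inf_{\bP'}\sup_{\cP^\circ(p,q)}\Ex\ell_{(m)}(\bP')\gtrsim\min\{1,\ d/(\rho m),\ T/\sqrt D\}.
\end{equation}

\subsection{Choice of $T$}
The value $T=1$ is always available. With $m=1$, it completes the proof of Theorem~\ref{thm:geometries}.

If $1+5\log n\le k\le D/\log n$, independent normalised sign vectors and Hoeffding's inequality allow $T^2=(k-1)/(5\log n)$. For $k<1+5\log n$, the choice $T=1$ already has $T^2\asymp1+k/\log n$. For $k>D/\log n$, we have $\sqrt{k/(D\log n)}\le k/D\le k/(\rho m)$, so this term is covered by \eqref{eq:lowerI}. Since $k\le d$, the larger of \eqref{eq:lowerI} and \eqref{eq:lowerII} is at least $cR_m(1+k/\log n)$ in every case.

Finally, let $n^\gamma\le k\le D/\log^2n$. We may assume that $n$ is large in terms of $\gamma$, since otherwise $k$ is bounded. We use a standard polynomial code \citep{devore2007}. Choose a prime $s$ between $\sqrt{k-1}/2$ and $\sqrt{k-1}$, and put $\nu=\lceil3/\gamma\rceil$. There are $s^{\nu+1}\ge n$ polynomials of degree at most $\nu$ over the field with $s$ elements. The normalised indicators of their graphs are unit vectors in $\R^{s^2}$, with pairwise inner products at most $\nu/s$. Taking $T=s/\nu$ finishes the proof of Theorem~\ref{thm:minimax}.\qed

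\section{Proof of Theorems~\ref{thm:average} and~\ref{thm:inertia}}
\subsection{Proof of Theorem~\ref{thm:inertia}}
We construct a non-negative-definite matrix which annihilates the positive part of $\bM$ and has little mass off the diagonal. The use of polynomials of two consecutive degrees is modelled on the linear programming bound for codes \citep{mrrw1977}. The reweighting step is that of \citet{barthe1998} and \citet{forster2002}, and we include its proof.

Let $s=\lfloor32\varepsilon^2k\rfloor+1$ and $N=\binom{k+s}s$. Since $\varepsilon\le1/6$,
\begin{equation}\label{eq:N}
N^{1/s}\le e(1+k/s)<1/(4\varepsilon^2).
\end{equation}
It suffices to prove that $b\le2N$, because then $b\le\varepsilon^{-2s}$. Suppose instead that $b>2N$.

Write $\bM=\sum_{a=1}^kh_ah_a^\top-\bG$ with $\bG\succeq0$. Let $V_j\subseteq\R^b$ be spanned by the coordinatewise products of at most $j$ of the vectors $h_a$, repetitions allowed. Thus $V_0$ is spanned by $\one$, and $\dim V_s\le N$.

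\emph{Reweighting.} For a non-empty set $K$ of coordinates, let $\rank(K)$ be the dimension of the restriction of $V_s$ to $K$. Choose $K$ to minimise $\alpha=\rank(K)/|K|$, so that $0<\alpha\le N/b<1/2$. Restrict all vectors and matrices to $K$. Let $v_i^\top$, $i\in K$, be the rows of a matrix whose columns form a basis of $V_s$, and define
\[f(u)=\log\det\Bigl(\sum_ie^{u_i}v_iv_i^\top\Bigr)-\alpha\sum_iu_i,\qquad u\in\R^K .\]
Given $u$, order the indices by decreasing $u_i$, and select a basis $B$ greedily from the $v_i$. By minimality of $\alpha$, the first $j$ indices include at least $\alpha j$ members of $B$, with equality for $j=|K|$. Summation by parts gives $\sum_{i\in B}u_i\ge\alpha\sum_iu_i$. By the Cauchy--Binet formula, $f(u)\ge\log\det(v_i:i\in B)^2$. There are finitely many bases, so $f$ is bounded below.

A smooth function which is bounded below has points of arbitrarily small gradient. Let $\bPi_j$ project orthogonally onto $\diag(e^{u/2})V_j$. Since $\partial f/\partial u_i=(\bPi_s)_{ii}-\alpha$, we can fix $u$ so that every $(\bPi_s)_{ii}\le1/2$. The same bound then holds for $\bPi_j$, $j\le s$.

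\emph{The certificate.} Let $d_j=\rank(\bPi_j)$. As $d_0=1$ and $d_s\le N$, some $j<s$ has $d_{j+1}/d_j\le N^{1/s}$. Define the entrywise product
\[\bL=\bPi_j\circ(\bI-\bPi_{j+1}).\]
By the Schur product theorem, $\bL\succeq0$. Multiplication by $h_a$ maps the range of $\bPi_j$ into that of $\bPi_{j+1}$, and so
\[h_a^\top\bL h_a=\|(\bI-\bPi_{j+1})\diag(h_a)\bPi_j\|_F^2=0 .\]
Hence $\tr(\bL\bM)=-\tr(\bL\bG)\le0$. On the other hand, $\tr\bL\ge d_j/2$ and, by the Cauchy--Schwarz inequality, $\sum_{i\ne l}|\bL_{il}|\le\sqrt{d_jd_{j+1}}$. Therefore
\[0\ge\tr(\bL\bM)\ge d_j/2-\varepsilon\sqrt{d_jd_{j+1}} .\]
This gives $N^{1/s}\ge1/(4\varepsilon^2)$, contradicting \eqref{eq:N}.\qed

\subsection{Proof of Theorem~\ref{thm:average}}
The lower bound follows from Theorem~\ref{thm:minimax} with $m=\lfloor n/20\rfloor$, because $\bar\ell\ge(m/n)\ell_{(m)}$.

For the upper bound, averaging \eqref{eq:lossB} gives $\Ex\bar\ell(\check\bP)\lesssim(r+1)/D\lesssim d/D$. It remains to prove the bound $\sqrt{k^*/D}$. This is trivial for bounded $D$. If $k>D^{1/50}$, then $k^*\gtrsim k$, and it follows from \eqref{eq:effrank} and $\bar\ell\le1$. So let $D$ be large and $k\le D^{1/50}$. We show that $r\lesssim\sqrt{k^*D}$.

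Replacing $\bP$ by $-\bP$ if necessary, assume that it has at most $k$ negative eigenvalues. Let $\bG$ be the part of its spectral decomposition with eigenvalues in $(0,D^{3/4}]$, and put $T=\tr(\bG)/D$. Since $\|\bP\|_F\le D$, at most $\sqrt D$ eigenvalues exceed $D^{3/4}$. Thus
\[r\le k+\sqrt D+TD/\theta_0 ,\]
and it is enough to show that $T^2\lesssim k^*$. We may assume $T\ge36$. The negative eigenvalues have total magnitude at most $\sqrt kD$, and $\tr\bP\le D$, so $T\le1+\sqrt k\le2D^{1/100}$.

The nodes with $\bG_{ii}\ge T\rho/2$ carry at least half the trace of $\bG$. Sample $b=\lceil D^{1/10}\rceil$ of them independently, with probabilities proportional to $\bG_{ii}$. For two such draws $i$ and $j$,
\[\Ex\frac{\bG_{ij}^2}{\bG_{ii}\bG_{jj}}\le\frac{4\|\bG\|_F^2}{(\tr\bG)^2}\le\frac4{TD^{1/4}} .\]
By Markov's inequality, the probability that some two draws have $|\bG_{ij}|>\sqrt{\bG_{ii}\bG_{jj}}/T$ is at most $2b^2TD^{-1/4}<1$. Fix a sample in which this does not happen. Its nodes are necessarily distinct. On these nodes, define
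\[\bM_{ij}=\frac{2(\bG_{ij}-\bP_{ij})}{\sqrt{\bG_{ii}\bG_{jj}}} .\]
Its diagonal entries are at least $2-4/T\ge1$, and its other entries are at most $6/T$ in magnitude. The matrix $\bG-\bP$ has at most $k$ positive eigenvalues, and hence so does $\bM$. Theorem~\ref{thm:inertia} gives
\[\tfrac1{10}\log D\le(2+2304k/T^2)\log(T/6).\]
Since $2\log(T/6)\le\frac1{50}\log D$, we obtain $T^2\lesssim(k/\log D)\log T$. In particular $T\lesssim k/\log D$, so $\log T\lesssim\log(2+k/\log D)$. Therefore $T^2\lesssim k^*$.\qed

\section{Proof of Corollary~\ref{cor:mercer}}
Apply Theorem~\ref{thm:oracle} conditionally on $Z_1,\dots,Z_n$, with $q=0$ and with $\theta$ the $\hat d$th largest eigenvalue magnitude of $\bA$. By Weyl's inequality, \eqref{eq:norm} and $\tr\bP\le D$, with probability tending to one,
\[\theta_0\le\theta\le D/\hat d+\sigma=o(D),\qquad\lambda_a\le2\theta\quad\text{for all }a>\hat d .\]
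Put $\omega=\rho^{-1}\max_i\{\min(\bP,2\theta)\}_{ii}$. Then $\tau_i^2\le\rho\omega$, $\psi_*^2\le\rho\omega/\theta$ and $r\le D\omega/\theta$. So \eqref{eq:oracle} gives
\[\rho^{-1}\max_i\|\bQ\hat X_i-\tilde X_i\|^2\lesssim\omega+D^{-1/2}\log n .\]
The first claim follows if $\omega\to0$ in probability.

Write $\kappa(z,z')=\langle\phi(z),\phi(z')\rangle$, where $\phi$ is a continuous map into a separable Hilbert space. Let $\Sigma=\Ex\{\phi(Z_1)\otimes\phi(Z_1)\}$, and let $\Sigma_n$ be the corresponding sample average. By the law of large numbers, $\|\Sigma_n-\Sigma\|\to0$ in probability. Fix $\delta>0$. Once $2\theta\le\delta D$, we have $\min(\lambda,2\theta)\le2\delta\lambda/(\lambda/D+\delta)$ for all $\lambda\ge0$. Hence
\[\omega\le2\sup_z\delta\langle\phi(z),(\Sigma_n+\delta)^{-1}\phi(z)\rangle\ \longrightarrow\ 2\sup_z\delta\langle\phi(z),(\Sigma+\delta)^{-1}\phi(z)\rangle\]
in probability, where $z$ ranges over the support of $Z_1$. On that support, $\phi(z)$ is orthogonal to the kernel of $\Sigma$. The function in the last supremum therefore decreases to zero as $\delta\downarrow0$, and does so uniformly by Dini's theorem. Thus $\omega\to0$ in probability.

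For the second claim, let $\bQ_1$ consist of the first $\hat d$ rows of $\bQ$, and $\bQ_2$ of the rest. Take a polar decomposition $\bQ_1=\bW\bN$, with $\bW$ orthogonal and $0\preceq\bN\preceq\bI$. For every $x$,
\[\|(\bW-\bQ_1)x\|^2=x^\top(\bI-\bN)^2x\le x^\top(\bI-\bN^2)x=\|\bQ_2x\|^2 .\]
The coordinates of $\tilde X_i$ beyond the first $\hat d$ have norm at most $\tau_i$. It follows that
\[\|\bW\hat X_i-\tilde X_i^{(\hat d)}\|\le2\|\bQ\hat X_i-\tilde X_i\|+\tau_i ,\]
which completes the proof.\qed

\end{document}
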